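# A Sharp Dimension Threshold for Estimating a Slope That Is Constant over a Range of Quantile Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fused quantile regression is motivated by slopes that are constant, or zero, over part of the range of quantile levels. With many predictors and no sparsity, this structure is shown to change the rate of estimation, and the minimax exponent is determined.

The model has one randomized binary predictor and $p\le\kappa_0n$ further predictors, where $\kappa_0<1$. The latter are an affine image of i.i.d. sub-Gaussian variables and shift the location of the response. The conditional distributions satisfy moment and density conditions and have variance at most $v$. The slope of the binary predictor is constant over the levels whose quantiles lie within $A$ response units of a target quantile. Its minimax error is $n^{-\{1+o(1)\}\gamma(r_n)}$, where

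$$
\gamma(r)=\frac2\pi\int_0^{\min(r,1)}\sqrt{1-u^2}\,du,\qquad r_n=\frac{\pi A}{2}\sqrt{\frac{n-p}{v\,p\log n}}.
$$

Root-$n$ estimation therefore has a sharp threshold at $p=\pi^2A^2n/(4v\log n)$.

A second estimator is given for sub-Gaussian designs with affine conditional means, where the other slopes may vary across levels. For $p$ up to a small multiple of $n/\log n$, it is asymptotically normal for locally constant slopes. Under signal-strength conditions it also identifies zeros and ties that hold on intervals.

**Keywords:** Deconvolution; High dimension; Interquantile commonality; Minimax rate; Quantile regression; Variable selection

## 1. Introduction

A slope in quantile regression (Koenker and Bassett, 1978) may be stable over the center of the response distribution and change in the tails. Zou and Yuan (2008) and Zhao and Xiao (2014) showed how to pool quantile levels when the slopes never change. Jiang, Wang and Bondell (2013) and Jiang, Bondell and Wang (2014) treated slopes that are constant or zero only in some region of levels. They proposed fused penalties and established oracle properties for a fixed number of predictors, where the benefit appears in the asymptotic variance. The 2014 paper leaves the high-dimensional case for future work.

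Existing high-dimensional theory covers two extremes. If a slope is constant at every level, it is a mean regression coefficient. Root-$n$ inference is then possible even when the dimension $p$ is proportional to the sample size $n$ (Cattaneo, Jansson and Newey, 2018; see Lei, Bickel and El Karoui, 2018, for M-estimators).

If slopes may vary freely, the normal approximations known to us require $p=o(n^{1/2})$ or stronger conditions (He and Shao, 2000; Belloni, Chernozhukov, Chetverikov and Fernández-Val, 2019). Sparse methods impose such a restriction on the number of active predictors (Belloni, Chernozhukov and Kato, 2019), as does the recent theory of Jacobson, Ham and Sherwood (2026) for intervals of levels. When $p$ is proportional to $n$, conventional quantile estimates have a coverage bias that does not vanish (Bai, Mei, Wang and Xiong, 2021).

We study the intermediate case that motivates fusion, and ask how many nuisance predictors a partly constant slope can tolerate.

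Theorem 1 answers this for a randomized binary predictor, when the other predictors are an affine image of i.i.d. sub-Gaussian variables and act by a location shift. The root-$n$ rate persists up to an explicit multiple of $n/\log n$. Beyond that point the exponent decreases as the area under a semicircle. When $p$ is proportional to $n$, the error is $\exp[-\{c+o(1)\}(\log n)^{1/2}]$ with explicit $c$. In particular, there are dimensions at which commonality on an interval gives the root-$n$ rate, while no polynomial rate is possible without it.

Theorem 2 obtains asymptotic normality and selection consistency up to the same order of dimension. It allows heterogeneous nuisance slopes and requires no moments of the response. Each predictor of interest must have an affine conditional mean given the others, and zeros and ties must hold on intervals.

The mechanism is that fitting $p$ coefficients blurs the residuals by nearly Gaussian noise with variance of order $p/n$. This distortion was studied by Mammen (1996), and El Karoui and Purdom (2018) proposed removing it by deconvolution. We show that no procedure can improve asymptotically on the least squares blur in our problem. We then find the exact exponent for removing that blur while using only a bounded window of response values.

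Several tools are borrowed. Our kernel is a product of the windows of van der Maas (1954). Fourier inversion of distribution functions follows Dattner, Goldenshluger and Juditsky (2011), and adaptation follows Lepskii (1990). Related problems on entire functions arise in the control of the heat equation (Miller, 2004). The second estimator combines an orthogonal score, as in Belloni, Chernozhukov and Kato (2019), with the separate nuisance samples of Newey and Robins (2018).

Section 2 presents the estimators and their properties. Section 3 evaluates the threshold and exponent numerically, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Proposed Method

### 2.1. Model Setup

We observe $n$ independent copies of $(Y,D,Z)$, where $D$ is the predictor of interest and $Z\in\mathbb R^p$. The conditional $\tau$th quantile of $Y$ is

$$
Q_\tau(D,Z)=\alpha(\tau)+b(\tau)D+Z^T\eta,\qquad 0<\tau<1. \tag{1}
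$$

The vector $\eta$ is unrestricted. Equivalently, $Y=Z^T\eta+e$, where $e$ has distribution function $F_d$ given $D=d$ and $Z$. For binary $D$ we have $\alpha=F_0^{-1}$ and $b(\cdot)=F_1^{-1}-F_0^{-1}$. If $Z$ is Gaussian, monotonicity of quantiles forces its slopes to be free of $\tau$, so (1) is then the general linear quantile model.

Write $L=\log n$. Fix $\tau_0,\kappa_0\in(0,1)$ and positive constants $A$, $v$ and $C_0$. The target is $b=b(\tau_0)$. We use the following conditions.

**(A1)** The predictor $D$ is Bernoulli$(1/2)$ and independent of $Z$. The vector $Z$ is an invertible affine image of a vector with i.i.d. entries from a fixed sub-Gaussian law with mean zero and variance one. Also, $1\le p\le\kappa_0n$.

**(A2)** For $d=0,1$, the distribution $F_d$ has variance at most $v$ and fourth central moment at most $C_0$. It has a positive, $C_0$-Lipschitz density $f_d$, with $f_d\{F_d^{-1}(\tau_0)\}\ge1/C_0$.

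**(A3)** We have $b(\tau)=b$ whenever $|\alpha(\tau)-\alpha(\tau_0)|\le A$.

Condition (A3) is the interquantile commonality. It is equivalent to

$$
F_1(y+b)=F_0(y)\qquad\text{for }|y-\alpha(\tau_0)|\le A. \tag{2}
$$

Since $b(\tau)$ may vary outside this range, $b$ need not equal the mean effect of $D$ or any marginal quantile effect.

Let $\mathcal P(A)$ be the class of distributions satisfying (1) and (A1)–(A3). Define the minimax error

$$
R_n(A)=\inf\Big\{t>0:\ \inf_{\hat b}\sup_{P\in\mathcal P(A)}P(|\hat b-b|>t)\le\tfrac14\Big\},
$$

and put

$$
\sigma_n^2=\frac{vp}{n-p},\qquad r_n=\frac{\pi A}{2\sigma_n\sqrt L},\qquad \gamma(r)=\frac2\pi\int_0^{\min(r,1)}\sqrt{1-u^2}\,du. \tag{3}
$$

### 2.2. Windowed Deconvolution Estimator

We first construct an estimator that uses $A$ and the bound $v$. Fix a small $\varepsilon>0$, and set $m=\lceil(1-\varepsilon)n\rceil$ and $a=A-5\varepsilon$.

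*Step 1.* Regress $Y$ on $(1,D,Z)$ by least squares in the first $m$ observations. Let $\tilde\eta$ be the coefficient of $Z$ and $\tilde v$ the residual mean square.

*Step 2.* Compute $Y_i-Z_i^T\tilde\eta$ for the other observations. Let $\hat\varphi_d$ and $\hat v_d$ be their empirical characteristic function and sample variance in group $D=d$. Estimate the blur variance by

$$
\hat\sigma^2=\{(\hat v_0+\hat v_1)/2-\tilde v-L^{-2}\}_+ .
$$

*Step 3.* Define

$$
r=\min\Big[\frac{\pi a}{2}\Big\{\frac{m-p}{(1+\varepsilon)vpL}\Big\}^{1/2},\ 1+\varepsilon\Big],\qquad \sigma=\frac{\pi a}{2r\sqrt L},\qquad T=\frac{\sqrt L}{\sigma}.
$$

With $\bar r=\min(r,1)$ and the integer $J=J(\varepsilon)$ of Lemma 1, let

$$
\Lambda(t)=\prod_{j=1}^{J-1}\frac{\cos\{(a/J)(t^2-s_j^2)^{1/2}\}}{\cosh(as_j/J)},\qquad s_j=T\{1-(j\bar r/J)^2\}^{1/2}. \tag{4}
$$

Also let $\Lambda_0(t)=\{\sin(\varepsilon t/4)/(\varepsilon t/4)\}^4$.

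*Step 4.* Compute

$$
\hat H_d(y)=\frac12-\frac1\pi\int_0^T\operatorname{Im}\{e^{-ity}\hat\varphi_d(t)\}\,\Lambda(t)\Lambda_0(t)e^{\hat\sigma^2t^2/2}\,\frac{dt}{t}.
$$

This function is continuous, with limits $0$ and $1$ at $-\infty$ and $+\infty$. Let $\hat q_d$ be the smallest solution of $\hat H_d(y)=\tau_0$, and set $\hat b_A=\hat q_1-\hat q_0$.

The product $\Lambda\Lambda_0$ is the characteristic function of a distribution supported inside $[-A,A]$. By (2), the smoothing bias is therefore the same in both groups and cancels in $\hat b_A$.

**Proposition 1.** *Under (A1)–(A3), for every sufficiently small $\varepsilon$, we have $\hat b_A-b=O_p(n^{-g})$ uniformly over $\mathcal P(A)$. Here $g=1/2$ if $r=1+\varepsilon$, and $g=(1-\varepsilon)\gamma(r)$ otherwise.*

The converse holds even for deciding whether $D$ belongs in the model.

**Proposition 2.** *Assume (A1)–(A3), with $C_0$ larger than a constant depending only on $v$ and $\tau_0$, and suppose $r_n<1$. For every $\varepsilon>0$ there are $\delta_n$, with $\delta_n\ge n^{-(1+\varepsilon)\gamma(r_n)}$ for large $n$, such that the following holds. For any tests of*

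$$
H_0:b(\tau)=0\text{ for all }\tau\qquad\text{against}\qquad H_1:b=\delta_n
$$

*within $\mathcal P(A)$, the two worst-case error probabilities sum to at least $1-o(1)$. This remains true when the distribution of $(D,Z)$ is known.*

Suppose now that $A$ is known only to lie in a compact interval $[A_{\min},A_{\max}]\subset(0,\infty)$. Let $A_k=(1+\varepsilon)^kA_{\min}$, $k=0,1,\ldots$, run through this interval. Denote the corresponding estimators by $\hat b_k$ and their exponents in Proposition 1 by $g_k$. Define $\hat b=\hat b_{\hat k}$, where

$$
\hat k=\max\{k:\ |\hat b_k-\hat b_j|\le Ln^{-g_j}\text{ for all }j<k\}. \tag{5}
$$

**Theorem 1.** *Assume (A1)–(A3), with $C_0$ as in Proposition 2. For every sequence $1\le p\le\kappa_0n$, the following statements hold.*

*(i) Minimax exponent:*

$$
\log R_n(A)=-\{1+o(1)\}\,\gamma(r_n)\log n .
$$

*(ii) Sharp threshold: if $\liminf r_n>1$, then $R_n(A)\asymp n^{-1/2}$. If $\limsup r_n<1$, then $R_n(A)\ge n^{-1/2+c}$ for some $c>0$ and all large $n$.*

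*(iii) Unknown range: for every $\varepsilon'>0$, the estimator defined by (5) with sufficiently small $\varepsilon$ satisfies*

$$
\sup_{P\in\mathcal P(A)}P\big\{|\hat b-b|>n^{-(1-\varepsilon')\gamma(r_n)}\big\}\to0\qquad\text{for each }A\in[A_{\min},A_{\max}].
$$

**Example 1.** Let $p\sim cn/\log n$ and $c^*=\pi^2A^2/(4v)$. The minimax error has order $n^{-1/2}$ when $c<c^*$. When $c>c^*$ it equals $n^{-\gamma(\sqrt{c^*/c})+o(1)}$.

If (A3) is dropped, the resulting class contains $\mathcal P(A)$ for every $A>0$. Letting $A\downarrow0$ shows that $b(\tau_0)$ then has no polynomial minimax rate, for any $c>0$. For $c<c^*$, commonality thus raises the exponent from $0$ to $1/2$.

**Example 2.** Let $p/n\to\kappa\in(0,1)$. Since $\gamma(r)\sim2r/\pi$ as $r\to0$,

$$
R_n(A)=\exp\Big[-\{1+o(1)\}\,A\Big\{\frac{(1-\kappa)\log n}{v\kappa}\Big\}^{1/2}\Big].
$$

This tends to zero faster than every power of $1/\log n$ and more slowly than every power of $1/n$. If the slope were constant at all levels, least squares would attain $n^{-1/2}$. No fixed finite $A$ reproduces that behavior.

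### 2.3. Cross-fitted Score Estimator

We next allow every predictor to have a varying slope. Let $X\in\mathbb R^p$, and fix levels $\tau_1<\cdots<\tau_K$ and $h>0$. Suppose that

$$
Q_\tau(x)=\alpha(\tau)+x^T\beta(\tau)
$$

for all $x$ in the support and all $\tau$ in the intervals $[\tau_k-h,\tau_k+h]\subset(0,1)$. No model is imposed at other levels. Write $\beta_{k,l}=\beta_l(\tau_k)$. Let $\mathcal L$ index the predictors of interest; it may contain all of them.

**(B1)** For $U=(1,X^T)^T$, the eigenvalues of $E(UU^T)$ lie in $[1/C_0,C_0]$. For every unit vector $u$, the sub-Gaussian norm of $u^TU$ is at most $C_0$.

**(B2)** The conditional density $f(y\mid x)$ is bounded by $C_0$ and is $C_0$-Lipschitz in $y$. Also, $f\{Q_{\tau_k}(x)\mid x\}\ge1/C_0$ for all $k$ and $x$.

**(B3)** For $l\in\mathcal L$, the mean $E(X_l\mid X_{-l})$ is affine in $X_{-l}$. Given $X_{-l}$, the residual $V_l=X_l-E(X_l\mid X_{-l})$ has sub-Gaussian norm at most $C_0$.

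Condition (B3) covers independent sub-Gaussian predictors and correlated Gaussian predictors. Call $(k,l)$ *flat* if $l\in\mathcal L$ and $\beta_l(\cdot)$ is constant on $[\tau_k-h,\tau_k+h]$.

Put $w_n=\{(p+L)/n\}^{1/2}$ and $\bar w_n=w_n\log L$. Divide the data into three equal folds, discarding at most two observations. For a given $(k,l)$, write $D=X_l$ and $W=(1,X_{-l}^T)^T$.

In fold 1, compute the conventional $\tau_k$th regression quantile, with coefficients $\tilde b$ for $D$ and $\tilde\theta$ for $W$. In fold 2, compute the least squares coefficient $\tilde\nu$ of $D$ on $W$. In fold 3, minimize the absolute value of

$$
\Psi(t)=\operatorname{average}_i\ (D_i-W_i^T\tilde\nu)\{I(Y_i\le tD_i+W_i^T\tilde\theta)-\tau_k\} \tag{6}
$$

over $t\in\tilde b+n^{-1}\mathbb Z$ with $|t-\tilde b|\le\bar w_n$. Let $\hat\beta_{k,l}$ be the average of the minimizers from the three cyclic orders of the folds.

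For a threshold $\lambda_n$, declare a coefficient zero if $|\hat\beta_{k,l}|\le\lambda_n$. Declare a tie if $|\hat\beta_{k,l}-\hat\beta_{k-1,l}|\le\lambda_n$. Selection requires one more condition.

**(B4)** For $l\in\mathcal L$, every zero coefficient is flat, as are both members of every tie. Each nonzero coefficient or successive difference has absolute value at least $2\lambda_n$ if it involves only flat pairs, and at least $2\lambda_n+4\bar w_n$ otherwise.

**Theorem 2.** *Assume (B1)–(B3). There are constants $c_0,C>0$, not depending on $n$ or $p$, such that the following statements hold when $p\le c_0n/\log n$.*

*(i) Simultaneous accuracy: with probability tending to one, $|\hat\beta_{k,l}-\beta_{k,l}|\le C(L/n)^{1/2}$ for all flat pairs.*

*(ii) Consistency in selection: if (B4) holds and $\lambda_n(n/L)^{1/2}\to\infty$, then the pattern of zeros and ties for $l\in\mathcal L$ is recovered with probability tending to one.*

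*(iii) Asymptotic normality: for each flat pair, with $\omega_{k,l}=E[V_l^2f\{Q_{\tau_k}(X)\mid X\}]$,*

$$
n^{1/2}(\hat\beta_{k,l}-\beta_{k,l})=\frac{1}{\omega_{k,l}\sqrt n}\sum_{i=1}^nV_{il}\big[\tau_k-I\{Y_i\le Q_{\tau_k}(X_i)\}\big]+o_p(1).
$$

*In particular, the left side divided by $\{\tau_k(1-\tau_k)EV_l^2\}^{1/2}/\omega_{k,l}$ converges in distribution to $N(0,1)$.*

The expansion in (iii) is that of the conventional regression quantile in fixed dimension. It also gives the limit of any fixed weighted average over a correctly selected block of tied levels. The estimator does not use $h$ or the locations of the flat pairs.

**Remark 1.** The order $n/\log n$ cannot be increased in general. For sufficiently large fixed $A$ and $C_0$, the distributions constructed for Proposition 2 satisfy (B1)–(B3), and the slope of $D$ is constant on $[\tau_0-h,\tau_0+h]$.

### 2.4. Computation

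The first estimator needs one least squares fit, one-dimensional Fourier integrals and two scalar root searches. Rule (5) repeats only Steps 3 and 4.

The second estimator needs $3K$ conventional quantile regressions, which are shared by all predictors. The coefficients $\tilde\nu$ for every $l$ come from one inverse Gram matrix per fold. Each remaining calculation is a scalar grid search.

## 3. Numerical Illustration

The values in this section are computed from (3); no simulation is involved. Take $v=1$ and $\tau_0=0.5$. For a standard normal control distribution, the level ranges $[0.4,0.6]$, $[0.3,0.7]$ and $[0.1,0.9]$ have half-widths $A=0.253$, $0.524$ and $1.282$. The corresponding threshold constants are $c^*=0.16$, $0.68$ and $4.05$. Table 1 shows the exponent beyond the threshold.

**Table 1.** The minimax exponent when $p\sim cn/\log n$.

| $c/c^*$ | $\le1$ | 2 | 4 | 9 | 25 | 100 |
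|---|---|---|---|---|---|---|
| Exponent | 0.50 | 0.41 | 0.30 | 0.21 | 0.13 | 0.06 |

## 4. Conclusion and Discussion

In model (1), constancy of a slope over an interval of levels supports root-$n$ estimation with a number of nuisance predictors of order $n/\log n$. Theorem 1 gives the exact constant in this limit and the exponent beyond it. Theorem 2 shows that the same order is attainable with heterogeneous nuisance slopes under (B1)–(B3).

The sharp constant is proved only under (A1)–(A3). When $r_n\to1$, the error is determined only up to a factor $n^{o(1)}$, and logarithmic factors may matter at practical sample sizes. Both theorems use constancy on an interval, which is stronger than equality at finitely many levels. We have not shown that the fused adaptive lasso or sup-norm estimators attain these limits, or that (B3) can be removed.

## Appendix

Constants $c,C$ do not depend on $n$, $p$ or the member of the model class. They may depend on $\varepsilon$, except in expressions of the form $1\pm C\varepsilon$. Write $\phi_s$ for the $N(0,s)$ density.

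By affine equivariance, we take the entries of $Z$ in (A1) to be standardized and i.i.d. The function $\gamma$ is concave, with $\gamma(0)=0$ and $\gamma(r)\ge\min(r,1)/2$. Since $\sigma_n$ is bounded,

$$
\gamma(r_n)L\ge c\sqrt L. \tag{7}
$$

Powers of $L$ therefore do not affect the exponent.

In Lemmas 1 and 2, $a$ and $\sigma$ are arbitrary positive numbers, and

$$
T=\frac{\sqrt L}{\sigma},\qquad r=\frac{\pi a}{2\sigma\sqrt L},\qquad \Omega(t)=\tfrac12(L-\sigma^2t^2)_+ .
$$

**Lemma 1 (Kernel).** *For each $\varepsilon\in(0,1)$ there is $J=J(\varepsilon)$ with the following properties. The function $\Lambda$ in (4) is the characteristic function of a symmetric distribution on $[-a,a]$ with variance at most $a\sqrt J/T$. Moreover,*

$$
|\Lambda(t)|\le2^Jn^{-g}e^{\Omega(t)},\qquad t\in\mathbb R, \tag{8}
$$

*where $g=1/2$ if $r\ge1+\varepsilon$, and $g=(1-\varepsilon)\gamma(r)$ otherwise.*

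**Proof.** The function $u(x)=\cos\{x(t^2-s^2)^{1/2}\}$ solves $u''+t^2u=s^2u$, so

$$
u(x)=\cos(xt)+s^2\int_0^x\frac{\sin\{(x-x')t\}}{t}\,u(x')\,dx'.
$$

Both $\cos(xt)$ and $\sin(xt)/t$ are Fourier transforms of positive symmetric measures on $[-x,x]$. Iterating the equation expresses $u(x)$ as a sum of such transforms, with masses $(xs)^{2k}/(2k)!$. Hence $u(x)/\cosh(xs)$ is the characteristic function of a symmetric law on $[-x,x]$. Differentiation at $t=0$ gives its variance as $x\tanh(xs)/s\le x/s$. The first assertion follows because $s_j\ge T/\sqrt J$.

Put $c_j=s_j/T$ and

$$
N(x)=\frac1J\sum_{j=1}^{J-1}\big[c_j-\{(c_j^2-x^2)_+\}^{1/2}\big]\ge0.
$$

Since $\cosh z\ge e^z/2$ and $aT=2rL/\pi$,

$$
|\Lambda(t)|\le2^J\exp\{-(2rL/\pi)N(t/T)\}. \tag{9}
$$

Comparing sums of decreasing functions with integrals gives

$$
\begin{aligned}
\bar rN(x)&\ge\int_0^{\bar r}\sqrt{1-u^2}\,du-\frac{\bar r}{J}-\int_0^\infty\sqrt{(1-x^2-u^2)_+}\,du\\
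&=\frac\pi2\gamma(r)-\frac{\bar r}{J}-\frac\pi4(1-x^2)_+ .
\end{aligned} \tag{10}
$$

We have $\bar r\le r$ and $\bar r\le2\gamma(r)$. Thus (8) holds with $g=(1-\varepsilon)\gamma(r)$ once $J\ge4/(\pi\varepsilon)$.

Now let $r\ge1+\varepsilon$, so that $\bar r=1$. By (9), it suffices to prove

$$
(1+\varepsilon)N(x)\ge(\pi/4)\min(x^2,1).
$$

Choose $x_0\in(0,1)$ with $(1+\varepsilon)\arccos x_0>\pi/2$. For $|x|\ge x_0$, the inequality follows from (10) when $J$ is large. For $|x|\le x_0$,

$$
N(x)\ge\frac{x^2}{2}\cdot\frac1J\sum_{j:c_j\ge x_0}\frac1{c_j},
$$

and the last factor tends to $\arccos x_0$ as $J\to\infty$. $\square$

The next lemma is dual to Lemma 1 and has the same exponent.

**Lemma 2 (Representation on the window).** *Let $T\ge1$, and let $h(y)=\int e^{i\omega y}\lambda(d\omega)$ be real, where $\lambda$ is a complex measure. There is a complex measure $\mu$ such that $\int e^{ity}\mu(dt)$ is real, equals $h(y)$ for $|y|\le a$, and*

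$$
\int(1+t^2)e^{\Omega(t)}|\mu|(dt)\le8T^2n^{\gamma(r)}\int(1+\omega^2)|\lambda|(d\omega).
$$

**Proof.** If $r\ge1$, take $\mu=\lambda$. Suppose $r<1$. Put $S=rT$ and $t_0=(T^2-S^2)^{1/2}$, so that $a=2\sigma^2S/\pi$. For real $u$, let

$$
t(u)=(u^2+t_0^2)^{1/2},\qquad \Omega_1(u)=\Omega\{t(u)\}=\tfrac12\sigma^2(S^2-u^2)_+ .
$$

Let $P_q(u)=q/\{\pi(q^2+u^2)\}$ be the Poisson kernel. Direct integration gives

$$
\mathcal E(q):=aq+\int\Omega_1(u)P_q(u)\,du=\frac{\sigma^2}{\pi}\{(S^2+q^2)\arctan(S/q)+Sq\}.
$$

Its derivative is $(2\sigma^2/\pi)\,q\arctan(S/q)\ge0$. Also,

$$
\mathcal E(0+)=\Omega(t_0),\qquad \mathcal E(t_0)=\frac L\pi\big(\arcsin r+r\sqrt{1-r^2}\big)=\gamma(r)L.
$$

We represent each $e^{i\omega y}$ on $[-a,a]$ by a measure $\mu_\omega$. If $|\omega|\ge t_0$, use the point mass at $\omega$, for which $\Omega(\omega)\le\Omega(t_0)\le\gamma(r)L$.

If $|\omega|<t_0$, put $q=(t_0^2-\omega^2)^{1/2}$ and

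$$
B_y(u)=\cos\{yt(u)\}+i\omega\,\frac{\sin\{yt(u)\}}{t(u)}.
$$

This expression is even in $t(u)$, so it is entire in $u$. It satisfies $B_y(iq)=e^{i\omega y}$, and $|B_y(u)|e^{-|y||\operatorname{Im}u|}$ is bounded in $u$. On the upper half-plane, define

$$
\Theta(u)=e^{iau}\Big(\frac{T}{T-iu}\Big)^2\exp\Big\{\frac i\pi\int\frac{\Omega_1(x)}{x-u}\,dx\Big\}.
$$

The logarithm of the modulus of the last factor is minus the Poisson integral of $\Omega_1$. Therefore

$$
|\Theta(iq)|\ge\tfrac14e^{-\mathcal E(q)}\ge\tfrac14n^{-\gamma(r)},\qquad |\Theta(u)|=\frac{T^2e^{-\Omega_1(u)}}{T^2+u^2}\quad(u\in\mathbb R).
$$

For $|y|\le a$, the product $B_y\Theta$ is bounded and analytic in the upper half-plane. It is thus the Poisson integral of its boundary values, which gives

$$
e^{i\omega y}=\Theta(iq)^{-1}\int B_y(u)\Theta(u)P_q(u)\,du. \tag{11}
$$

For real $u$, $B_y(u)$ is a convex combination of $e^{\pm it(u)y}$ with weights $\{1\pm\omega/t(u)\}/2$. So (11) defines a measure $\mu_\omega$ that does not depend on $y$. Since $1+t(u)^2\le2(T^2+u^2)$,

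$$
\int(1+t^2)e^{\Omega(t)}|\mu_\omega|(dt)\le8T^2n^{\gamma(r)}.
$$

Set $\mu=\int\mu_\omega\,\lambda(d\omega)$. Averaging $\mu$ with its conjugate reflection makes the transform real. This preserves the bound and the values on $[-a,a]$. $\square$

**Lemma 3 (Design matrix).** *Let $\mathbf Z$ be an $m\times p$ matrix with i.i.d. entries from the law in (A1), where $p\le\kappa_1m$ and $\kappa_1<1$.*

*(a) $P\{\lambda_{\min}(\mathbf Z^T\mathbf Z)<cm\}\le2e^{-cm}$.*

*(b) $\operatorname{tr}(\mathbf Z^T\mathbf Z)^{-1}=\{1+o_p(1)\}p/(m-p)$.*

*(c) Let $\Pi$ be a deterministic orthogonal projector of corank at most two. With probability tending to one,*

$$
\lambda_{\min}(\mathbf Z^T\Pi\mathbf Z)\ge cm,\qquad \operatorname{tr}(\mathbf Z^T\Pi\mathbf Z)^{-1}\le\operatorname{tr}(\mathbf Z^T\mathbf Z)^{-1}+C/m .
$$

**Proof.** Part (a) is a case of Theorem 1.1 of Rudelson and Vershynin (2009). For the rest, pass to a subsequence on which $p/m\to\kappa$. Let $P_Z$ be the projector onto the column space of $\mathbf Z$, and let $u$ be any sequence of deterministic unit vectors.

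If $\kappa=0$, then $\|\mathbf Z^T\mathbf Z/m-I_p\|\to0$ in probability (Vershynin, 2018, Theorem 4.6.1). This proves (b). Since $E\|\mathbf Z^Tu\|^2=p$, it also gives $u^TP_Zu\to0$ in probability.

If $\kappa>0$, part (b) follows from (a) and the Marchenko–Pastur law, whose first inverse moment is $1/(1-\kappa)$. By Theorem 1 of Bai, Miao and Pan (2007), the spectral measure of $\mathbf Z\mathbf Z^T/p$ at $u$ converges to the Marchenko–Pastur law with ratio $1/\kappa$. That law has an isolated atom of mass $1-\kappa$ at zero. Part (a) keeps the nonzero eigenvalues away from zero, so $u^TP_Zu\to\kappa$ in probability.

In both cases, polarization shows that the compression of $P_Z$ to the null space of $\Pi$ has norm at most $\kappa+o_p(1)$. Hence

$$
\mathbf Z^T\Pi\mathbf Z\succeq\{1-\kappa-o_p(1)\}\mathbf Z^T\mathbf Z.
$$

The two inverses differ by a matrix of rank at most two and norm at most $C/m$. This proves (c). $\square$

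**Proof of Proposition 1.** Write $\Delta=\tilde\eta-\eta$.

*The pilot fit.* Let $\mathbf Z$ be the pilot design, and let $\Pi$ project off the intercept and $D$. Let $e^c$ be the vector of pilot errors centered at their population group means. Then

$$
\Delta=(\mathbf Z^T\Pi\mathbf Z)^{-1}\mathbf Z^T\Pi e^c.
$$

Given the design, the entries of $e^c$ are independent and centered, with variances at most $v$ and bounded fourth moments. A quadratic form in $e^c$ with matrix $M$ therefore has variance at most $C\|M\|_F^2$. On the event in Lemma 3(c), we also have $E(\Delta_j^4\mid\text{design})\le Cn^{-2}$. Lemma 3 gives

$$
\|\Delta\|^2\le\{1+o_p(1)\}\frac{vp}{m-p}+O_p(n^{-1/2}),\qquad \sum_j|\Delta_j|^3=O_p(n^{-1/2}). \tag{12}
$$

Let $v_d$ be the variance of $F_d$ and $\bar v=(v_0+v_1)/2$. Unconditionally, the entries of $e^c$ are i.i.d., have variance $\bar v$, and are independent of $\mathbf Z$. Thus

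$$
(e^c)^T(I_m-P_Z)e^c=\bar v(m-p)+O_p(\sqrt n).
$$

Including the intercept and $D$ subtracts a quadratic form with a rank-two projector, which is $O_p(1)$. Hence $\tilde v=\bar v+O_p(n^{-1/2})$.

Conditioning on the pilot sample gives $\hat v_d=v_d+\|\Delta\|^2+O_p(n^{-1/2})$. By construction, $c/L\le\sigma^2\le C$ and $\sigma^2\ge(1+\varepsilon)vp/(m-p)$. So, with probability tending to one,

$$
\hat\sigma^2\le\|\Delta\|^2\le\sigma^2,\qquad s_*:=\|\Delta\|^2-\hat\sigma^2\le2L^{-2}.
$$

We work on this event. Note that $T\to\infty$ and $T\le CL$.

*Inversion.* Let $\varphi_d$ be the characteristic function of $F_d$. Given the pilot sample and the group labels, $\hat\varphi_d$ has mean $\varphi_d\psi$, where $\psi(t)=\prod_jE\exp(-it\Delta_jZ_j)$. By (12) and Taylor expansion of each logarithm,

$$
\big|\psi(t)e^{\|\Delta\|^2t^2/2}-1\big|\le C|t|^3\sum_j|\Delta_j|^3,\qquad |t|\le T.
$$

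For the realized value of $s_*$, let $\xi_1,\xi_2,\xi_3$ be independent variables with characteristic functions $\Lambda$, $\Lambda_0$ and $e^{-s_*t^2/2}$. Let $H_d$ be the convolution of $F_d$ with the law of their sum. Fourier inversion gives

$$
\begin{aligned}
\pi\|\hat H_d-H_d\|_\infty\le{}&\int_0^T|\hat\varphi_d-\varphi_d\psi|\,|\Lambda\Lambda_0|\,e^{\sigma^2t^2/2}\,\frac{dt}{t}\\
&+C\sum_j|\Delta_j|^3\int_0^\infty t^2|\Lambda_0|\,dt+\int_T^\infty|\Lambda\Lambda_0|\,\frac{dt}{t}.
\end{aligned}
$$

Both groups have at least $\varepsilon n/3$ observations with probability tending to one. The conditional mean of $|\hat\varphi_d-\varphi_d\psi|$ is then at most $Cn^{-1/2}\min(t,1)$. By (8),

$$
|\Lambda(t)|e^{\sigma^2t^2/2}\le2^Jn^{1/2-g}\quad(0\le t\le T),\qquad |\Lambda(t)|\le2^Jn^{-g}\quad(t\ge T).
$$

Also, $|\Lambda_0(t)|\le C(1+|t|)^{-4}$. The three terms are therefore $O_p(n^{-g})$, $O_p(n^{-1/2})$ and $O(n^{-g})$.

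*Quantiles.* Let $\alpha_d=F_d^{-1}(\tau_0)$ and $q_d=H_d^{-1}(\tau_0)$. For small $\varepsilon$, (A2) gives $f_d\ge1/(2C_0)$ within $5\varepsilon$ of $\alpha_d$. We have $|\xi_2|\le\varepsilon$, and the variances of $\xi_1$ and $\xi_3$ tend to zero. Hence, for large $n$, $|q_d-\alpha_d|\le2\varepsilon$ and $H_d'\ge1/(3C_0)$ within $3\varepsilon$ of $\alpha_d$. It follows that $\hat q_d-q_d=O_p(n^{-g})$.

Finally, $|\xi_1|\le A-5\varepsilon$, so (2) gives

$$
|H_1(q_0+b)-H_0(q_0)|\le P(|\xi_3|>2\varepsilon)\le2e^{-\varepsilon^2L^2}.
$$

Thus $q_1-q_0-b=O(n^{-1})$, which completes the proof. $\square$

For a function $k$ and a positive density $f$, write $\chi(k,f)=\int k^2/f$. This functional is jointly convex, translation invariant and multiplicative over tensor products. In particular, it does not increase when both arguments are convolved with the same probability measure.

**Lemma 4 (Unavoidable blur).** *Assume (A1) with standardized $Z$ and $p\ge cn/L$. Fix $v'>0$ and $\varepsilon\in(0,1)$, and put $s=(1-\varepsilon)v'p/(n-p)$. Let $\bar f$ be a location mixture of $\phi_{v'}$, and let $k$ satisfy $\int k=0$ and $|k|\le\bar f$. Both may depend on $n$. Suppose that*

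$$
\theta_0:=\chi(k,\bar f)=O(L^{-3}),\qquad \theta:=\chi(k*\phi_s,\bar f*\phi_s)=o(n^{-1}).
$$

*Draw $\eta\sim N(0,v'I_p)$. Then the total variation distance between the laws of the data under $(f_0,f_1)=(\bar f,\bar f)$ and under $(f_0,f_1)=(\bar f-k,\bar f+k)$ tends to zero.*

**Proof.** Condition on the full design $\mathbf Z$. For $S\subset\{1,\ldots,n\}$, define

$$
m_S(y)=E_\eta\prod_{i\in S}k(y_i-Z_i^T\eta)\prod_{i\notin S}\bar f(y_i-Z_i^T\eta).
$$

Given the $D_i$, the two response densities are $m_\emptyset$ and $\sum_Sm_S\prod_{i\in S}(2D_i-1)$. The products of signs are orthonormal. So the chi-square divergence between the joint laws of labels and responses, given $\mathbf Z$, equals

$$
\sum_{S\ne\emptyset}\chi(m_S,m_\emptyset). \tag{13}
$$

Fix $S$, and put

$$
B_S=(I_p+\mathbf Z_{S^c}^T\mathbf Z_{S^c})^{-1},\qquad V_S=v'\mathbf Z_SB_S\mathbf Z_S^T.
$$

Write each factor $\bar f$ with $i\notin S$ as a mixture of translates of $\phi_{v'}$. By joint convexity, $\chi(m_S,m_\emptyset)$ is at most the average of its values with these translates fixed.

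With the translates fixed, $y_{S^c}$ follows a Gaussian linear model. The law of $\eta$ given $y_{S^c}$ is then normal with covariance $v'B_S$. Integrating first over $y_S$ and using translation invariance gives

$$
\chi(m_S,m_\emptyset)\le\chi\big\{k^{\otimes S}*N(0,V_S),\ \bar f^{\otimes S}*N(0,V_S)\big\}.
$$

The right side is always at most $\theta_0^{|S|}$. It is at most $\theta^{|S|}$ if $\lambda_{\min}(V_S)\ge s$. Call $S$ *bad* if $\lambda_{\min}(V_S)<s$. With $k_0=n/L^2$, the sum (13) is bounded by

$$
\{(1+\theta)^n-1\}+2^{-k_0}(1+2\theta_0)^n+\sum_{1\le|S|\le k_0}\theta_0^{|S|}I(S\text{ is bad}). \tag{14}
$$

The first two terms tend to zero.

By Lemma 3, the event

$$
\mathcal G=\{\operatorname{tr}B_\emptyset\ge(1-\varepsilon/2)p/(n-p)\}
$$

has probability tending to one. Since $B_S\succeq B_\emptyset$, on $\mathcal G$ every bad set satisfies

$$
\big\|\mathbf Z_SB_S\mathbf Z_S^T-(\operatorname{tr}B_S)I_{|S|}\big\|>\varepsilon p/(2n). \tag{15}
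$$

Fix $S$ with $|S|\le k_0$. Lemma 3(a) gives $\|B_S\|\le C/n$ outside an event of probability $2e^{-cn}$. For a unit vector $x$, the vector $\zeta=\mathbf Z_S^Tx$ is independent of $B_S$ and has independent, standardized, uniformly sub-Gaussian coordinates. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives

$$
P\big(|\zeta^TB_S\zeta-\operatorname{tr}B_S|>t\mid B_S\big)\le2\exp\big[-c\min\{t^2/\|B_S\|_F^2,\ t/\|B_S\|\}\big].
$$

Take $t=\varepsilon p/(4n)$ and a $1/4$-net of at most $9^{|S|}$ unit vectors. Since $k_0=o(p)$, the probability of (15) is at most $Ce^{-cp}$. The expectation of the last term of (14), restricted to $\mathcal G$, is therefore at most

$$
Ce^{-cp}(1+\theta_0)^n\le C\exp(-cn/L+Cn/L^3)\to0.
$$

Thus (13) tends to zero in probability. The conditional total variation distance is at most one and at most the square root of (13), so its expectation tends to zero. $\square$

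**Proof of Proposition 2.** The condition $r_n<1$ implies $p\ge cn/L$. Let $\varepsilon\le1/2$, $v'=(1-\varepsilon)v$ and $s=(1-\varepsilon)v'p/(n-p)$. Choose a constant $M\ge v$ such that $M/(M+s)\ge1-\varepsilon$ for all $n$. We apply Lemma 2 with

$$
a=(1+\varepsilon)A,\qquad \sigma^2=(1-\varepsilon)s.
$$

Then $r=(1+\varepsilon)(1-\varepsilon)^{-3/2}r_n$, and $1\le T\le CL$ for large $n$. Put $\delta=L^{-4}n^{-\gamma(r)}$.

*Construction.* Let $\phi^*$ be the normal density with variance $v'$ and $\tau_0$th quantile zero. Define

$$
f_*=(1-L^{-1})\phi^*+L^{-1}\phi_{2M},\qquad \bar f(y)=\{f_*(y)+f_*(y-\delta)\}/2.
$$

Then $\bar f$ is a location mixture of $\phi_{v'}$, and $\bar f\ge\phi_{2M}/(2L)$.

Let $F_*$ be the distribution function of $f_*$. Obtain $h$ by multiplying

$$
\frac{F_*(y-\delta)-F_*(y)}{2\phi_M(y)}
$$

by a fixed smooth, compactly supported function that equals one on $[-a,a]$. The function $h$ and its first four derivatives are $O(\delta)$. Its Fourier measure therefore satisfies $\int(1+\omega^2)|\lambda|(d\omega)\le C\delta$. Lemma 2 provides $\mu$ with

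$$
\int(1+t^2)e^{\Omega(t)}|\mu|(dt)\le CL^{-2}. \tag{16}
$$

Set $G(y)=\phi_M(y)\int e^{ity}\mu(dt)$ and $k=G'$. By (16),

$$
|G|+|k|+|k'|\le CL^{-2}\phi_{2M}.
$$

For large $n$, the functions $\bar f\pm k$ are thus positive densities, and $\theta_0\le CL^{-3}$.

*Membership in the model.* The densities $\bar f$ and $\bar f\pm k$ converge uniformly to $\phi^*$, together with their first derivatives. Their first four moments also converge. Since $v/2\le v'<v$, they satisfy (A2) for large $n$ once $C_0$ exceeds a constant depending on $v$ and $\tau_0$.

The pair $(\bar f,\bar f)$ has $b(\cdot)\equiv0$. For the pair $(\bar f-k,\bar f+k)$, the construction gives

$$
F_0(y)=F_*(y),\qquad F_1(y)=F_*(y-\delta),\qquad |y|\le a.
$$

Since $\alpha(\tau_0)\to0$, $\delta\to0$ and $a>A$, equation (2) holds with $b=\delta$.

*Indistinguishability.* With $\varrho=M/(M+s)$,

$$
\{(\phi_Me^{it\,\cdot})*\phi_s\}(y)=\phi_{M+s}(y)\exp(i\varrho ty-\varrho st^2/2).
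$$

Moreover, $e^{-\varrho st^2/2}\le e^{-\sigma^2t^2/2}\le n^{-1/2}e^{\Omega(t)}$. Differentiating in $y$ and using (16) gives

$$
|k*\phi_s(y)|\le CL^{-2}n^{-1/2}(1+|y|)\phi_{M+s}(y).
$$

As $\bar f*\phi_s\ge\phi_{2M+s}/(2L)$, we obtain $n\theta\le CL^{-3}$. Lemma 4 now shows that the two mixtures have total variation distance tending to zero. Both are mixtures over $\mathcal P(A)$ with the same design distribution, so the testing claim follows.

Concavity gives $\gamma(r)\le(1+C\varepsilon)\gamma(r_n)$. By (7), $\delta\ge n^{-(1+C\varepsilon)\gamma(r_n)}$ for large $n$, after increasing $C$. Since $\varepsilon$ is arbitrary, the proof is complete. $\square$

**Proof of Theorem 1.** In Section 2.2 we have $r\ge\min\{(1-C\varepsilon)r_n,1+\varepsilon\}$. Concavity gives $g\ge(1-C\varepsilon)\gamma(r_n)$. Proposition 1 and (7) yield the upper bound in (i). If $\liminf r_n>1$, a small $\varepsilon$ makes $r=1+\varepsilon$ for large $n$, and then $R_n(A)=O(n^{-1/2})$.

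For the lower bound, first take $\eta=0$, $F_0=N(0,v)$ and $F_1=N(b,v)$, with $b\in\{0,cn^{-1/2}\}$. For small $c$, Pinsker's inequality makes the total variation distance less than $1/2$. Hence $R_n(A)\ge c'n^{-1/2}$, which handles the indices with $r_n\ge1$. Along the other indices, Proposition 2 gives $R_n(A)\ge\delta_n/3$ for large $n$. This proves (i). Part (ii) follows because $\gamma(r)<1/2$ for $r<1$.

For (iii), let $k^*$ be the largest index with $A_{k^*}\le A$. The grid is finite and $g_k$ is nondecreasing in $k$. Proposition 1 applies to every $j\le k^*$, so $\hat k\ge k^*$ with probability tending to one. Rule (5) then gives $|\hat b-b|\le2Ln^{-g_{k^*}}$ with probability tending to one. Finally, $g_{k^*}\ge(1-C\varepsilon)\gamma(r_n)$, and (7) absorbs the factor $2L$. $\square$

**Proof of Theorem 2.** It suffices to treat one order of the folds. Let $m$ be the fold size. Fix $(k,l)$, and write $\tau=\tau_k$, $e=Y-Q_\tau(X)$ and $Q_\tau(X)=bD+W^T\theta$. Let $F(\cdot\mid X)$ be the conditional distribution function of $e$.

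*Pilot rates.* Let $\rho_\tau$ be the check function. Conditions (B1) and (B2) give

$$
E\{\rho_\tau(e-U^Tu)-\rho_\tau(e)\}=E\int_0^{U^Tu}\{F(y\mid X)-\tau\}\,dy\ge c\|u\|^2-C\|u\|^3.
$$

Consider the supremum over $\|u\|\le t$ of the absolute difference between this expectation and its empirical version. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). The $L_q$ norm of the supremum is at most $Ct$ times that of $\|m^{-1}\sum_i\epsilon_iU_i\|$, where the $\epsilon_i$ are independent random signs. By (B1), it is at most $Ct\{(p+q)/n\}^{1/2}$.

Take $q=2L$, and let $t$ be a large multiple of $w_n$. Markov's inequality and convexity give

$$
|\tilde b-b|+\|\Delta\|\le Cw_n,\qquad \Delta=\tilde\theta-\theta, \tag{17}
$$

with probability $1-O(n^{-2})$. In particular, every pair, flat or not, has error at most $2\bar w_n$.

Write $V=V_l=D-W^T\nu$ and $\Delta'=\tilde\nu-\nu$. The sample second-moment matrix of $W$ in fold 2 has eigenvalues in $[c,C]$ with probability $1-O(n^{-2})$. On this event and conditionally on the $W_i$, (B3) makes $u^T\Delta'$ centered and sub-Gaussian, with norm at most $C\|u\|n^{-1/2}$. A net argument gives $\|\Delta'\|\le Cw_n$ with probability $1-O(n^{-2})$.

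*The mean score.* Now let $(k,l)$ be flat, and put $a=h/(2C_0)$. For $|y|\le a$, (B2) gives $|F(y\mid X)-\tau|\le h/2$. Therefore

$$
F(y\mid X)=\sup\{u\in[\tau-h,\tau+h]:Q_u(X)-Q_\tau(X)\le y\}.
$$

By flatness, this is a function of $W$ alone. So is the conditional density of $e$ at zero.

Condition on folds 1 and 2. The mean of $\Psi(b+s)$ is $M(s)=M_1(s)-\Delta'^T\zeta(s)$, where

$$
M_1(s)=E\{VF(sD+W^T\Delta\mid X)\},\qquad \zeta(s)=E\big[W\{F(sD+W^T\Delta\mid X)-\tau\}\big].
$$

Since $E(V\mid W)=0$, the event $|W^T\Delta|\le a$ contributes nothing to $M_1(0)$. Hence, for small $c_0$ and large $n$,

$$
|M_1(0)|\le E\{|V|I(|W^T\Delta|>a)\}\le Ce^{-c/w_n^2}\le C/n.
$$

Conditions (B1) and (B2) give $\|\zeta(0)\|\le Cw_n$ and $\|\zeta(s)-\zeta(0)\|\le C|s|$. The vector $\zeta(0)$ depends only on fold 1, so the sub-Gaussian bound for $\Delta'$ applies with $u=\zeta(0)$. Thus $M(0)=o_p(n^{-1/2})$, and $|M(0)|\le C(L/n)^{1/2}$ with probability $1-O(n^{-2})$.

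Because the density at zero depends only on $W$, we have $E[VDf\{Q_\tau(X)\mid X\}]=\omega_{k,l}\ge c$. The Lipschitz condition then gives

$$
M(s)=M(0)+s\{\omega_{k,l}+O(\bar w_n)\},\qquad |s|\le2\bar w_n. \tag{18}
$$

*Parts (i) and (ii).* The summands of (6) are conditionally sub-Gaussian, and the grid has at most $n$ points. Hence

$$
\max|\Psi(b+s)-M(s)|\le C(L/n)^{1/2}
$$

over the grid, with probability $1-O(n^{-2})$. By (17), the grid contains a point within $1/n$ of $b$. Comparing the minimizer $b+\hat s$ with that point and using (18) gives $|\hat s|\le C(L/n)^{1/2}$.

A union bound over at most $3Kp$ fits proves (i). Part (ii) follows from (i), (B4) and the bound $2\bar w_n$ for the other pairs.

*Part (iii).* The summands of $\Psi(b+s)-\Psi(b)$ have conditional second moment at most $C|s|$. Truncate $|D-W^T\tilde\nu|$ at $L$; the resulting error is smaller than every power of $1/n$. Bernstein's inequality and a union bound show that the centered increments are

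$$
O_p\{(L/n)^{3/4}+L^2/n\}=o_p(n^{-1/2}),
$$

uniformly over grid points with $|s|\le C(L/n)^{1/2}$. At these points, (18) gives

$$
\Psi(b+s)=\Psi(b)+s\{\omega_{k,l}+O(\bar w_n)\}+o_p(n^{-1/2}). \tag{19}
$$

The summand of $\Psi(b)$ differs from $V\{I(e\le0)-\tau\}$ by $O(w_n^{1/2})$ in $L_2$, and its mean is $M(0)=o_p(n^{-1/2})$. Consequently,

$$
\Psi(b)=m^{-1}\sum_iV_i\{I(e_i\le0)-\tau\}+o_p(n^{-1/2}).
$$

Evaluate (19) at the grid point nearest to $b-\Psi(b)/\omega_{k,l}$. This shows that the minimum of $|\Psi|$ is $o_p(n^{-1/2})$. Evaluating (19) at the minimizer then yields

$$
\hat s=-\Psi(b)/\omega_{k,l}+o_p(n^{-1/2}).
$$

Averaging over the three orders gives the stated expansion. Its summands are uniformly sub-Gaussian, with variance bounded away from zero, so Lyapunov's central limit theorem applies. $\square$
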